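# Tight Message Bounds for Global Function Computation in Anonymous Port-Numbered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the agents in a network $N$ can tell their own links apart but need not have distinct names, and that they want to compute a function $f(N)$. Halpern and Petride characterized the initial knowledge under which this is possible. We ask how many messages deterministic protocols need, with no limit on message length, in a network with $n$ agents and $m$ links. For synchronous, strongly connected directed networks, we show that whenever $f$ can be computed at all, it can be computed with $O(\log n)$ messages per link, whatever the initial knowledge. This is optimal in the worst case: for $n$ a power of 2 and $3n\le m\le n^2$, leader election and network determination take $\Omega(m\log n)$ messages, even if the network is known to be bidirectional, asymmetric, and of size $n$. For asynchronous bidirectional networks of known size, in which at most $s$ agents look alike, every computable function can be computed with $O(m\log n+\min\{ms,n^2\})$ messages. This too is optimal for the same values of $n$ and $m$.

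## 1 Introduction

In *global function computation*, each agent in a network $N$ starts with some local information, and all agents must learn a value $f(N)$ that depends on the entire network. Computing a Boolean function of the inputs and determining the topology are examples, and leader election is closely related. If links are bidirectional and agents have distinct names, the agents can build a spanning tree with $O(m+n\log n)$ messages [Gallager, Humblet, and Spira 1983] and collect everything at its root. Here $n$ is the number of agents and $m$ is the number of links.

Without distinct names the problem may be unsolvable [Angluin 1980], and much work has gone into identifying the solvable cases [Yamashita and Kameda 1996; Boldi and Vigna 1999]. Halpern and Petride [2007] (HP from now on) describe the initial knowledge by a set $\mathcal N$ of possible networks, and characterize solvability in terms of bisimilarity. They then turn to communication. They give a program that solves the problem whenever possible, in which an agent sends a message only if it thinks the message may be needed. Their analysis does not bound the number of messages. Indeed, on rings the program has both quadratic and $O(n\log n)$ implementations. So what does it cost to solve the problem whenever possible?

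For rings of known size, the answer is due to Attiya, Snir, and Warmuth [1988]: $\Theta(n\log n)$ messages in synchronous systems and $\Theta(n^2)$ in asynchronous ones. For general networks, the standard method is to exchange *views*, at a cost of $m$ messages per round. When $n$ is known, $O(n)$ rounds suffice [Norris 1995; Boldi and Vigna 2002]. In bidirectional networks of diameter $\delta$, views need be compared only to depth $O(\delta\log(2n/\delta))$ [Hendrickx 2014], and this depth is necessary [Dereniowski, Kosowski, and Pająk 2014]. Other protocols reduce the length of messages or the storage used [Das et al. 2006; Chalopin and Métivier 2007; Tani 2012]. As far as we know, the best general bound in terms of $n$ and $m$ has remained $O(mn)$ messages.

We show that the true cost is much lower. Throughout, protocols are deterministic, messages may be long, and each agent has a local numbering of its links.

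Our main result concerns synchronous, strongly connected directed networks. For every $\mathcal N$ and every $f$ that can be computed on $\mathcal N$, we give a protocol that computes $f$ with $O(\log n)$ messages on each link (Theorem 3.5). The agents need not know a bound on $n$. The number of messages does not depend on how many rounds the full-information protocol would need.

We then consider asynchronous bidirectional networks. HP point out that having all the available information is different from knowing that one has it. It turns out that the two have different prices. With no initial knowledge, agents can acquire everything that the full-information protocol would ever tell them using $O(\log n)$ messages per link (Theorem 4.2). If $n$ is known and at most $s$ agents are mutually bisimilar, then $O(m\log n+\min\{ms,n^2\})$ messages suffice for them also to know that they are done (Theorem 4.3).

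Finally, we prove matching lower bounds when $n$ is a power of 2 and $3n\le m\le n^2$ (Theorems 5.1 and 5.2). Thus both bounds of Attiya, Snir, and Warmuth have tight counterparts in general networks. In particular, leader election, restricted to the anonymous networks of known size in which it is possible, takes $\Theta(m\log n)$ messages in both of our settings. The $O(m+n\log n)$ bound for networks with names cannot be achieved without them.

Section 2 describes the model. Sections 3 and 4 give the synchronous and asynchronous protocols. Section 5 applies them to leader election and states the lower bounds, whose proofs are in the appendix.

## 2 Networks, bisimilarity, and maps

A *network* is a finite, simple, strongly connected directed graph with $n\ge2$ agents and $m$ links. Each agent numbers its outgoing links $1,2,\dots$ (its *out-ports*), and likewise its incoming links (its *in-ports*). We write $\mathit{src}(v,a)=(u,i)$ if the link that enters $v$ at in-port $a$ leaves $u$ at out-port $i$.

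An agent's *local information* consists of its input, its numbers of in-ports and out-ports, and anything else that it is told about its ports, such as weights or which links are two-way. We take local information to be a finite string, so that objects built from it can be compared in a fixed total order.

A network is *bidirectional* if every link has a reverse, and each agent gives the same number to the two links joining it to a neighbor. Such a pair of links is an *edge*.

All agents run the same deterministic protocol, and communication is reliable. In a *synchronous* system, all agents start together, and a message arrives at the end of the round in which it is sent. An agent may stay silent on any link. In an *asynchronous* system, each agent starts eventually, and delays are finite but arbitrary. A protocol *computes $f$ on $\mathcal N$* if, in every run on every $N\in\mathcal N$, each agent eventually and irrevocably outputs $f(N)$. Logarithms are to base 2.

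Agents will describe the network by an object that may be smaller than the network itself. A *diagram* is a finite set of *positions*, each with local information and with a value of $\mathit{src}$ for each of its in-ports. Loops and parallel links are allowed. Every network is a diagram.

**Definition 2.1:** Let $b$ and $b'$ be positions in diagrams $B$ and $B'$. We write $(B,b)\sim_0(B',b')$ if they have the same local information. We write $(B,b)\sim_{k+1}(B',b')$ if, in addition, whenever $\mathit{src}(b,a)=(x,i)$ and $\mathit{src}(b',a)=(x',i')$, we have $i=i'$ and $(B,x)\sim_k(B',x')$. The positions are *bisimilar* if $\sim_k$ holds for all $k$.

This is HP's definition, with port numbers treated as link labels and the in-degree included in the local information. Their characterization (HP, Theorem 2.3) takes the following form.

**Theorem 2.2 (HP):** *The function $f$ can be computed on $\mathcal N$ iff for each $N\in\mathcal N$ there is a number $k_N$ such that, for all $N'\in\mathcal N$ and all agents $v$ and $v'$, $(N,v)\sim_{k_N}(N',v')$ implies $f(N)=f(N')$.*

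We use only necessity. It holds because, when messages are delivered in lock step, agents related by $\sim_k$ have the same history for $k$ rounds. Port numbers only refine $\sim_k$, so our upper bounds also apply whenever the condition holds with port numbers ignored.

All bisimilarity classes of a network have the same size. Indeed, the members of a class $Y$ are fed on in-port $a$ by members of a single class $X$, through a single out-port. Hence $|Y|\le|X|$, and strong connectivity gives equality. Following Yamashita and Kameda [1996], we call the common size the *symmetricity*. The network is *asymmetric* if its symmetricity is 1.

The classes form a diagram, the *quotient* of $N$, which we consider up to isomorphism. By strong connectivity, two networks have the same quotient iff some agent of one is bisimilar to some agent of the other. So every computable function depends only on the quotient. If $\mathcal N$ is finite, then the relations $\sim_k$ stabilize on it, and the quotient is itself computable.

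A pair $(B,b)$ is a *map* for agent $v$ if it is bisimilar to $(N,v)$. For example, a unidirectional ring with inputs $abc$ provides maps for the agents in the ring with inputs $abcabc$. From a map, an agent can work out every message that it would receive under the full-information protocol.

Maps can be checked locally. Suppose that some agents hold a *guess* $(B,b)$. Agent $v$ is *content* if

- it holds a guess $(B,b)$ and has the local information of $b$, and
- whenever $\mathit{src}(v,a)=(u,i)$, agent $u$ holds a guess $(B,x)$ such that $\mathit{src}(b,a)=(x,i)$.

**Lemma 2.3:** *If $v$ holds the guess $(B,b)$, and every agent with a path of length at most $k$ to $v$ is content, then $(N,v)\sim_k(B,b)$. In particular, if all agents are content, then all guesses are maps.*

**Proof:** The first clause gives the case $k=0$. For $k>0$, use the second clause and apply the induction hypothesis to each incoming neighbor of $v$. ∎

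## 3 A synchronous protocol for global function computation

### 3.1 Computing a map given a bound on the size

We first give a protocol $\mathrm{Map}(U)$ that finds maps provided that $n\le U$. It works in phases.

Between phases, each agent $v$ has a *name* $\nu(v)$. It either is a *root* or has a *pointer*, which is one of its out-ports. Following pointers from any agent leads to a root, so the agents are partitioned into *trees*. Initially, all names are equal and all agents are roots. Let $\mu$ be the largest number of agents that share a name, and let $c$ be the number of roots.

The idea is to try to merge trees as if the names were distinct. If the attempt succeeds, $c$ is halved. If it fails, then some root has evidence that one name is being used in two different ways. One of the two uses accounts for at most half of the occurrences. Nobody needs to know which one: the evidence can be turned into new names that halve $\mu$.

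A *route* is a sequence of out-ports. A route and its starting point determine its end point. Thus, at most $|X|$ agents can be reached by a given route from a set $X$ of agents.

The link leaving $u$ at out-port $i$ has the *tag* $(\nu(u),i)$. Agent $v$ *owns* the tags of its incoming links, and also the tag $(\nu(v),0)$. Counting repetitions, no tag is owned more than $\mu$ times in the whole network.

The *record* of an agent consists of its name, local information, pointer, and the tag on each in-port. The *description* of a tree is the rooted tree of its members' records, with children indexed by in-ports. We call the nodes of a description *positions*. If $c_D$ trees have description $D$, then each position of $D$ is occupied by exactly $c_D$ agents.

A description is *proper* if no tag is owned twice in it. The positions of a proper description $D$ have distinct names. An out-port $i$ of a position $x$ *leads to* the position that owns $(\nu(x),i)$, if there is one. Otherwise the port is an *exit*. A position is *reachable* if a sequence of ports leads to it from the root position. We say that $D$ is *closed* if no reachable position has an exit. If $D$ is not closed, we fix, as a function of $D$, an *escape path*: a simple path $x_0,\dots,x_l$ from the root position, together with an exit of $x_l$.

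In a *convergecast*, each agent waits for the agents that point at it, and then sends one combined message along its pointer. A phase consists of the following steps, each of which is allotted $3U$ rounds. Ties between simultaneous messages are broken by in-port.

1. Each agent sends on each link the tag of that link, and says whether the link is its pointer.
2. A convergecast gives each root the description of its tree.
3. Each root *adopts* its description and sends it on all its links. These messages record the route that they have traveled. A message carrying $D$ is *relevant* if the tag of the link on which it arrives is owned in $D$. A non-root adopts the description in the first relevant message that it receives, and forwards that message on all its links. It forwards nothing else.
4. A convergecast brings to each root all the relevant messages received in its tree, with their routes extended along the pointers.
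5. A root with description $D$ is a *witness* in two cases. If $D$ is not proper, its *evidence* is $D$. Otherwise, if step 4 brought it a description $D'\ne D$ with route $\rho$, its evidence is the least such triple $(D,D',\rho)$. Witnesses flood their evidence, again recording routes, and every other agent forwards only the first message that it receives. Each agent reached takes the pair (evidence, route) as its new name. A witness uses its own evidence and the empty route. Renamed agents skip steps 6 and 7.
6. An agent that adopted a closed description $D$ stops. Its guess is $(B_D,x)$, where $x$ is the position bearing its name. The diagram $B_D$ has the positions of $D$, with $\mathit{src}(y,a)=(z,i)$ if the tag on in-port $a$ of $y$ is $(\nu(z),i)$.
7. An agent that adopted $D$ and bears the name of a position $x_j$ on the escape path resets its pointer to follow that path. If $j=l$, it points along the exit and is called a *gate*. All agents announce their pointers.

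   For a gate $g$, let $D(g)$ be the description that it adopted, and let $g^+$ be the next gate met by following pointers. The agents perform two convergecasts, in which gates send at once and forward nothing. In the first, each gate $g$ passes $D(g)$ to $g^+$. In the second, it passes on $D(g)$ together with what it received in the first. A gate $g$ drops its pointer and becomes a root iff there are gates $g_1$ and $g_2$ with
$$g_1^+=g_2,\qquad g_2^+=g,\qquad D(g_1)<D(g_2)>D(g).$$

The protocol is cut off after $2\lfloor\log U\rfloor+1$ phases. Each of steps 1–5 uses a link at most once, and step 7 uses it at most three times.

We will also run the protocol when $n>U$, or when only some agents take part. An agent that misses an expected message, or cannot carry out an instruction, simply gives up without a guess. In all cases, $\mathrm{Map}(U)$ lasts $O(U\log U)$ rounds and sends $O(\log U)$ messages on each link.

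### 3.2 Proving the correctness of Map(U)

In this subsection we assume that $n\le U$ and that all agents take part. The allotted time then suffices for each flood and convergecast.

**Lemma 3.1:** *If a phase has a witness, then all agents are renamed, the trees are unchanged, and at most $\mu/2$ agents share any new name.*

**Proof:** By strong connectivity, step 5 reaches everyone, so no pointer changes. The agents with a given new name are reached by one route from the witnesses holding one piece of evidence. So it suffices to show that at most $\mu/2$ witnesses hold the same evidence.

If the evidence is an improper description $D$, then some tag is owned twice in each of $c_D$ disjoint trees. Hence $c_D\le\mu/2$.

Suppose that the evidence is $(D,D',\rho)$. A relevant message carrying $D'$ was received by a member of a tree with description $D$. The tag of the link on which it arrived is owned in both $D$ and $D'$. Since $D\ne D'$, it follows that $c_D+c_{D'}\le\mu$. Every holder of this evidence is a root with description $D$, and is reached by $\rho$ from a root with description $D'$. There are therefore at most $\min\{c_D,c_{D'}\}\le\mu/2$ holders. ∎

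If there is no witness, a path in $D$ need not correspond to a path inside a single tree. The next lemma shows that this does no harm, because the path only permutes the trees with description $D$.

**Lemma 3.2:** *Suppose that a phase has no witness, and let $x$ be a reachable position in the description $D$ of some tree. Then all agents at $x$ adopt $D$. If port $i$ of $x$ leads to $y$, then the links leaving these agents at port $i$ form a bijection onto the agents at $y$.*

**Proof:** Since there is no witness, all descriptions are proper, and every relevant message carries the description of its recipient's tree. In particular, an agent can adopt only the description of its own tree.

The agents at the root position adopt $D$. Suppose that all agents at $x$ adopt $D$, and that port $i$ of $x$ leads to $y$. Each of these agents sends $D$ on port $i$, and the message is relevant. Its recipient thus lies in a tree with description $D$ and owns $(\nu(x),i)$. Since $D$ is proper, the recipient is at $y$ and owns that tag only once. So distinct senders have distinct recipients. There are $c_D$ agents at each position, so we have a bijection, and all agents at $y$ adopt $D$. The lemma follows by induction on the distance from the root position. ∎

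**Lemma 3.3:** *If a phase has no witness, then either all agents stop and are content, or no agent stops and the phase ends with the same names and a partition into at most $c/2$ trees.*

**Proof:** Suppose that some tree has a closed description $D$. By Lemma 3.2, no link leaves the set of agents at reachable positions of $D$. By strong connectivity, this set contains every agent. So all agents adopt $D$, and each stops with its own position as its guess. By the definition of $B_D$, all are content.

Now suppose that no description is closed. By Lemma 3.2, all the agents on escape paths reset their pointers, and there are $\sum_D c_D=c$ gates.

Start at any agent in a tree with description $D$, and follow the new pointers. We follow old pointers until we meet a position on the escape path, which happens at the old root at the latest. By Lemma 3.2, we then follow the escape path, within trees with description $D$, to a gate. The pointer of this gate leads to an agent who owns a tag that is not owned in $D$, and whose tree thus has a different description. It follows that $g^+$ is well defined, that the two convergecasts finish, and that $D(g^+)\ne D(g)$ for every gate $g$.

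On any cycle of the function $g\mapsto g^+$, the successor of a gate with the largest description becomes a root. So pointers again lead from every agent to a root.

Call $g$ *rising* if $D(g)<D(g^+)$, and *falling* otherwise. Each new root is the successor of a falling gate and the second successor of a rising gate. One of these two kinds has at most $c/2$ members, so there are at most $c/2$ new roots. ∎

**Theorem 3.4:** *If $n\le U$ and all agents run $\mathrm{Map}(U)$, then they all stop, content, within $2\lfloor\log n\rfloor+1$ phases.*

**Proof:** Initially $\mu=c=n$, and both are always at least 1. By Lemmas 3.1 and 3.3, a phase in which the agents do not stop at least halves one of them and leaves the other unchanged. ∎

The comparison in step 7 is the one that Peterson [1982] and Dolev, Klawe, and Rodeh [1982] use on unidirectional rings. Merging along selected links in directed networks with distinct names goes back to Gafni and Afek [1984]. The counting in Lemma 3.1 is related to the "smaller half" rule of Hopcroft [1971], although here no agent can tell which half is smaller.

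### 3.3 Dealing with arbitrary initial knowledge

In general, $\mathcal N$ gives no bound on $n$, and $k_N$ may be arbitrarily large compared with $n$. We deal with the first problem by trying larger and larger bounds. We deal with the second by letting agents learn from silence, as Attiya, Snir, and Warmuth do on rings.

**Theorem 3.5:** *If $f$ can be computed on $\mathcal N$, then there is a synchronous protocol that computes $f$ on $\mathcal N$ and, on each $N\in\mathcal N$ with $n$ agents, sends $O(\log n)$ messages on each link. The constant does not depend on $f$ or $\mathcal N$. All agents output within a number of rounds polynomial in $n+k_N$.*

**Proof:** Each agent stores a guess, initially none, and the last announcement received on each in-port. Agents announce every change of guess, so at the start of each epoch below, each agent can tell whether it is content. Let $U_j=2^{2^j}$. Epoch $j=0,1,\dots$ has three parts, each of fixed duration.

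(a) Agents that are not content become *alarmed*. For $U_j$ rounds, the alarm is flooded. Each agent that it reaches becomes alarmed, and sends it at most once on each link.

(b) An agent that is not alarmed, and holds the guess $(B,b)$, considers all $N'\in\mathcal N$ that have an agent $v'$ with $(N',v')\sim_{U_j}(B,b)$. If $f$ has a single value on these networks, the agent outputs that value. It continues to follow the protocol.

(c) The alarmed agents run $\mathrm{Map}(U_j)$. Each replaces its guess by the result, which may be no guess, and announces it on each link together with the out-port number.

If $v$ is not alarmed, then every agent with a path of length at most $U_j$ to $v$ is content. By Lemma 2.3, the actual network is among those that $v$ considers in (b). So all outputs are correct.

Let $j^*$ be the least $j$ with $U_j\ge n$. If all agents are content at the start of epoch $j^*$, they remain so. Otherwise the alarm reaches everyone, and by Theorem 3.4 all agents are content at the end of the epoch. In either case, no message is sent after epoch $j^*$. The number of messages on a link is thus
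$$\sum_{j\le j^*}O(\log U_j)=O(2^{j^*})=O(\log n).$$

After epoch $j^*$, every guess is a map. Consider the first epoch $j>j^*$ with $U_j\ge k_N$. By Theorem 2.2, the test in (b) succeeds for every agent. Since $U_j\le\max\{n^4,k_N^2\}$, the time bound follows. ∎

If agents should also halt, an agent that outputs can send the value to its neighbors and halt, and they can do the same. This adds one message per link. The value travels one link per round, so it reaches each agent no later than any effect of the halting.

As in HP's protocols, the test in (b) need not be effective for arbitrary $\mathcal N$ and $f$. It is the only part of the protocol that depends on them.

## 4 Doing without synchrony

In an asynchronous system, silence conveys nothing. We show that in bidirectional networks agents can still acquire maps with $O(\log n)$ messages per link. We then bound the additional cost of knowing the function value. All networks in this section are bidirectional.

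### 4.1 Getting all the information

For a set $X$ of agents, let $\Gamma(X)$ consist of the members of $X$ and their neighbors. A *clustering* partitions the agents into *clusters*. Each cluster $C$ has a rooted spanning tree and an integer *estimate* $w(C)$, with $1\le w(C)\le|\Gamma(C)|$. The estimates play a role only in Section 4.2. The distance between clusters is measured in the graph obtained by contracting each cluster.

The *address* of an agent is the route to it from its root along the tree. The *description* of a cluster now consists of its estimate and, for each member,

- its address and local information, and
- for each of its ports, the neighbor's address and the port number at the neighbor's end.

The neighbor's address is taken in the neighbor's own cluster. The description does not say which cluster that is.

**Lemma 4.1:** *Suppose that all clusters within distance $r$ of $C$ have description $D$.*

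*(a) If the same is true of a cluster $C'$, possibly in another network, then members of $C$ and $C'$ with the same address are related by $\sim_r$.*

*(b) If $X$ includes a cluster at each of the distances $0,\dots,r$ from $C$, then $|X|\ge(r+1)|C|$ and $|\Gamma(X)|\ge(\lfloor r/3\rfloor+1)\,w(C)$.*

**Proof:** For (a), we use induction on $r$. The two members have the same local information. Their neighbors on any port have the same address and the same port number at the far end. These neighbors lie in clusters within distance 1 of $C$ and $C'$, so for $r>0$ the induction hypothesis applies to them with $r-1$.

For (b), the $r+1$ clusters are disjoint, and all have size $|C|$ and estimate $w(C)$. If $\Gamma(C_1)$ meets $\Gamma(C_2)$, then $C_1$ and $C_2$ are within distance 2. So the clusters at distances $0,3,6,\dots$ have disjoint sets $\Gamma$. ∎

A cluster is *quiet* if all adjacent clusters have the same description as it does. The protocol Merge joins clusters in the manner of Gallager, Humblet, and Spira [1983], using differences between descriptions in place of distinct edge weights. (Das et al. [2007] similarly compare encoded territories of mobile agents, when the number of agents is coprime to $n$.) A quiet cluster makes no attempt to break symmetry. It waits to be absorbed.

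In a *sweep*, the root sends a message down its tree. Each member then sends a message on each of its links, and waits for the corresponding message from each neighbor. Finally, the results are convergecast to the root. Messages are marked with their phase and step, and early messages are buffered.

Initially each agent $v$ is a cluster, with estimate $\deg(v)+1$. A phase has three steps.

1. A sweep assigns addresses, exchanges addresses and port numbers, and gives the root the description.
2. A second sweep distributes the description and exchanges it with the neighbors. The root learns the description at the far end of each edge.
3. The root *chooses* an edge, as explained below, and sends its choice down the tree together with a *proposal* for the next estimate. For now, the proposal is $w(C)$. Each member then sends a *choice message* on each link, saying whether that edge was chosen.

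An edge between clusters with different descriptions has a *key*: the unordered pair of the triples (description, address, port) at its two ends. The root of a cluster that is not quiet chooses the edge of this kind with the least key.

The root of a quiet cluster waits for a *notification*. A member that receives a choice message before learning its own cluster's choice creates a notification naming that edge. Each member passes up the tree only the first notification that it creates or receives. A quiet root chooses the edge named in its first notification. All other notifications are ignored.

An agent completes the phase when it has sent and received choice messages on all its links. The new trees consist of the old tree edges and the chosen edges. When an edge is chosen from both ends, the end whose cluster has the smaller description becomes a new root. The estimate of a new cluster is the largest proposal held by its members, which is collected in the next step 1.

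**Theorem 4.2:** *In every asynchronous run on a bidirectional network, Merge has at most $\lfloor\log n\rfloor+1$ phases, and sends at most six messages per link in each. In the last phase, all clusters have the same description, and this description gives each agent a map. The protocol uses no initial knowledge, and agents need not know that the last phase has been reached.*

**Proof:** Suppose that all agents complete the earlier phases, and that these produce a clustering. Then steps 1 and 2 finish everywhere.

If all clusters are quiet, then by connectivity they have the same description, and no choice is ever made. The description defines a diagram whose positions are the addresses. With this diagram and its own address as its guess, every agent is content, so Lemma 2.3 applies.

Otherwise, some cluster chooses. Every cluster adjacent to one that has chosen eventually chooses too. So all clusters choose, and all agents complete the phase. Draw an arrow from each cluster to the cluster at the other end of its chosen edge. A quiet cluster points to a different cluster that chose earlier. A cluster that is not quiet points to another one that is not quiet. Hence a cycle of arrows contains no quiet cluster.

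Along such a cycle the keys do not increase, since the edge chosen by one cluster is a candidate for the next. So they are all equal. But a cluster has at most one edge with a given key, because exactly one triple in the key contains its description, and that triple specifies a member and a port. Thus the cycle consists of a single edge chosen from both ends.

Each component of the graph of arrows has exactly one cycle. It therefore becomes a tree with exactly one root, and it contains at least two old clusters. So the number of clusters is at least halved, which gives the bound on phases. Each of the three steps uses a link at most twice. ∎

### 4.2 Knowing that the information suffices

A quiet root does not know whether the whole network looks like its own cluster. It can check this to a greater and greater distance, but checking costs messages. So it should check only if it considers it possible that no notification will ever come. This is in the spirit of HP's counterfactual test, although we do not claim that our protocol implements their program.

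Fix $\mathcal N$ and $f$. A description $D$ is *plausible* if some network in $\mathcal N$ has a clustering in which every cluster has description $D$. A network *fits* $(D,r)$ if it has a clustering in which all clusters within distance $r$ of some cluster have description $D$. The pair $(D,r)$ is *decisive* if $f$ has a single value on the networks in $\mathcal N$ that fit it.

We add the following to Merge. After step 2, a root with description $D$ sets a counter $r$ to 1 if its cluster is quiet, and to 0 otherwise. As long as it has not chosen, a quiet root proceeds as follows.

- If $(D,r)$ is decisive, it sends the value of $f$ down its tree, and the members output it. It does no more checking in this phase.
- If $(D,r)$ is not decisive and $D$ is plausible, it starts a sweep called *probe $r$*. If the probe finishes, it increments $r$ and repeats.
- Otherwise, it just waits.

Probes never delay Merge, and agents continue with Merge after they output. When a root chooses, its counter is frozen, and its proposal is $(\lfloor r/3\rfloor+1)\,w(C)$. The probes act as a synchronizer between clusters, as in [Awerbuch 1985].

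The key point in the analysis is that a long, unsuccessful check is paid for by a large increase in the size of the cluster.

**Theorem 4.3:** *Let $\mathcal N$ be a set of bidirectional networks on which $f$ can be computed. Then Merge with probes computes $f$ on $\mathcal N$ in asynchronous systems. If every network in $\mathcal N$ has at most $U$ agents and at least $q$ bisimilarity classes, then the number of messages sent on a network in $\mathcal N$ with $n$ agents and $m$ links is*
$$O\big(m\log n+\min\{mU/q,\ nU\}\big).$$

**Proof:** We first show that if the root of $C$ has counter $r$, then all clusters within distance $r$ of $C$ in that phase have its description. This is clear for $r\le1$. Probe $r$ finishes only if every adjacent cluster has started its own probe $r$, which gives the inductive step.

Suppose that $C$ chooses with counter $r$. All clusters at distance less than $r$ from $C$ are quiet. The arrows from $C$ lead to a cluster that is not quiet, so they pass through a cluster at each distance $0,\dots,r$. All these clusters become part of the same new cluster $C^+$. By Lemma 4.1(b), the proposal of $C$ is at most $|\Gamma(C^+)|$. So the new estimates are legal, and the proof of Theorem 4.2 still applies. Moreover,
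$$|C^+|\ge(r+1)|C|,\qquad w(C^+)\ge(\lfloor r/3\rfloor+1)\,w(C).\tag{1}$$

The actual network $N$ fits $(D,r)$ whenever a root has description $D$ and counter $r$. So all outputs are correct. In the last phase, all clusters have the same description $D$, which is thus plausible. By Lemma 4.1(a) and Theorem 2.2, $(D,r)$ is decisive for $r\ge k_N$. All roots perform the same probes, so each probe finishes, until the counters reach the first decisive value. Then all agents output.

We now count probes. We claim that a cluster $C$ starts probe $r$ only if
$$|C|\ge q,\qquad (r+1)|C|\le U,\qquad(\lfloor r/3\rfloor+1)\,w(C)\le U.\tag{2}$$
Let $D$ be its description. By Lemma 4.1(a), a network all of whose clusters have description $D$ has at most $|C|$ bisimilarity classes. So plausibility gives the first inequality.

Suppose that one of the other two fails, and consider any network in $\mathcal N$ that fits $(D,r)$. By Lemma 4.1(b), it has no cluster at distance $r$ from the central one, so all its clusters have description $D$. By Lemma 4.1(a), any two such networks contain bisimilar agents. By Theorem 2.2, $f$ agrees on them. Thus $(D,r)$ is decisive, and the probe is not started. This proves (2).

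Fix an agent $v$, and let $r_p$ be the number of probes that its cluster starts in phase $p$. This is at most the final value of the counter in that phase. Apply (1) to the phases before the last, and (2) to the last phase if it has a probe. Starting from the first phase with a probe for the sizes, and from the very first phase for the estimates, we get
$$\prod_p(r_p+1)\le\frac Uq,\qquad\prod_p\big(\lfloor r_p/3\rfloor+1\big)\le\frac U{\deg(v)+1}.$$
For nonnegative numbers, $\sum a_p\le\prod(a_p+1)$. Also, $r_p\le3\lfloor r_p/3\rfloor+2$. Hence
$$\sum_p r_p\le\min\Big\{\frac Uq,\ \frac{3U}{\deg(v)}+2(\log n+1)\Big\}.$$
Agent $v$ sends at most $2\deg(v)$ messages per probe, and $O(\deg(v))$ other messages per phase. Summing over $v$ gives the result. ∎

Taking $q=1$, we see that an upper bound $U$ on the size is enough to compute every computable function with $O(m\log n+nU)$ messages.

## 5 Case study: leader election

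In leader election, each agent must decide whether it is the leader, and exactly one must decide that it is. This is impossible unless the network is asymmetric, since bisimilar agents have the same history in a lock-step run.

In an asymmetric network, our protocols elect a leader with $O(m\log n)$ messages. In the synchronous directed case, any known bound $U\ge n$ suffices. When $\mathrm{Map}(U)$ stops, all roots are bisimilar, so there is only one. In the asynchronous bidirectional case, suppose that $n$ is known. For the same reason, Merge ends with a single cluster. Its members recognize this from its size, and its root is the leader.

We now show that this cannot be improved. Let $\mathcal N(n,m,s)$ consist of the bidirectional networks with exactly $n$ agents, at most $m$ links, no weights, inputs in $\{0,\dots,7\}$, and symmetricity at most $s$.

**Theorem 5.1:** *Let $n\ge32$ be a power of 2, and let $3n\le m\le n^2$. Every deterministic protocol that elects a leader in all networks in $\mathcal N(n,m,1)$ sends $\Omega(m\log n)$ messages in some run on one of them. The same holds for every protocol that computes the network up to isomorphism. Both statements hold in synchronous systems, with no limit on time, and hence also in asynchronous systems.*

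The proof is in Appendix A. The idea is to give each agent a hidden index, and to let the agents discover their indices one bit at a time. Each bit is revealed by rewiring a small bundle of edges. The rewiring cannot be detected by messages that were sent before the previous bit was revealed. An adversary can therefore place it in the bundle that the protocol examines last. So a constant fraction of the edges must be used again for each bit.

Graphs that reveal one bit at a time also appear in the lower bound of Dereniowski, Kosowski, and Pająk [2014] on the depth of views. Berkholz, Bonsma, and Grohe [2017] prove an $\Omega(m\log n)$ time bound for a class of sequential partition-refinement algorithms. Theorem 5.1 concerns messages, and makes no assumption about how the protocol works.

Since the network is a computable function on $\mathcal N(n,m,1)$, Theorem 5.1 shows that Theorem 3.5 is optimal. The additional term in Theorem 4.3 is needed as well, once we allow networks in which election is impossible.

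**Theorem 5.2:** *In asynchronous systems, every function that can be computed on $\mathcal N(n,m,s)$ can be computed with $O(m\log n+\min\{ms,n^2\})$ messages. If $n\ge32$ is a power of 2, $3n\le m\le n^2$, and $1\le s\le n$, then every deterministic asynchronous protocol that computes the quotient on $\mathcal N(n,m,s)$ sends $\Omega(m\log n+\min\{ms,n^2\})$ messages in some run.*

The proof is in Appendix B. For sparse networks, the bound ranges from $n\log n$ when $s=1$, as in Peterson's protocol, to $n^2$ when $s=n$, as in anonymous rings. By Theorem 4.2, the term $\min\{ms,n^2\}$ is not needed to acquire the information. It is the cost of knowing that the information is complete.

Our results leave open the case of networks that are both asynchronous and directed. They also do not address the number of bits sent, or whether particular known sizes, such as primes, allow fewer messages.

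## A Proof of Theorem 5.1

### A.1 The networks

Let $M=n/2=2^h$, and let $d=\min\{\lfloor m/n\rfloor-2,\lfloor n/12\rfloor\}$. Then $d\ge1$, $3d\le M/2$, and $dM=\Omega(m)$.

The agents are $L_x$ and $R_x$, for $x\in\mathbb Z_M$. We call $x$ the *index* of the agent, and $L$ or $R$ its *side*. The bits of an index are numbered from 0, starting with the least significant. The input of $L_x$ is $x\bmod8$, and that of $R_x$ is 0.

We start with the following edges. Port 1 of $L_x$ is joined to port 2 of $L_{x+1}$. For each *color* $c\in\{0,\dots,d\}$, port $c+3$ of $L_x$ is joined to port $c+1$ of $R_{x+3c}$. This gives $n(d+2)\le m$ links.

For $3\le t<h$, a *twist of level $t$* is a pair $(c,y)$, where $1\le c\le d$ and $y$ is a residue modulo $2^{t-1}$. Its *bundle* consists of the edges of color $c$ at the agents $L_x$ with $x\equiv y\pmod{2^{t-1}}$. To *apply* the twist, take each such $x$ whose bit $t$ is 1, and reconnect the edge of color $c$ at $L_x$ to $R_{x'+3c}$, where $x'$ is $x$ with bit $t-1$ flipped. This permutes the right-hand ends of the bundle. It preserves port numbers, and it preserves the index of each neighbor modulo $2^{t-1}$.

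We apply one twist of each level, in increasing order. Given twists $(c_j,y_j)$ for $3\le j<t$, a twist $(c,y)$ of level $t$ is *available* if $y\not\equiv y_j\pmod{2^{j-1}}$ for all these $j$. This excludes at most $\sum_{j=3}^{t-1}2^{t-j}=2^{t-2}-2$ values of $y$. So at least $d(2^{t-2}+2)$ twists are available, and their bundles are disjoint. A network is *complete* if it is obtained by applying an available twist at each level $3,\dots,h-1$.

**Lemma A.1:** *Every complete network is in $\mathcal N(n,m,1)$. Different sequences of twists give nonisomorphic complete networks.*

**Proof:** The cycle on the left and the edges of color 0 are never changed, so the network is connected. By availability, at most one edge at $L_x$ is reconnected. It goes to $R_{x+3c\pm2^{t-1}}$. For any color $c'$, the integer $3(c-c')\pm2^{t-1}$ is nonzero, and has absolute value at most $M/2+M/4$. So there are no parallel edges.

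Agents on different sides have different degrees, so they are not bisimilar. Following the same port from bisimilar agents leads to bisimilar agents. Using the unchanged edges, we see that there is a subgroup $H$ of $\mathbb Z_M$ such that two agents on the same side are bisimilar iff their indices differ by an element of $H$. Because of the inputs, $H=2^t\mathbb Z_M$ for some $t$ with $3\le t\le h$.

Suppose that $t<h$, and let $(c,y)$ be the twist of level $t$. Choose $x\equiv y\pmod{2^{t-1}}$ with bit $t$ equal to 0. The agents $L_x$ and $L_{x+2^t}$ are bisimilar. But the indices of their neighbors of color $c$ differ by $2^t\pm2^{t-1}$, which is not in $H$. This contradiction shows that the network is asymmetric.

An isomorphism between complete networks preserves ports and inputs. It must therefore add a constant $z\equiv0\pmod8$ to all indices. The reconnected edges of level $t$ are exactly the edges of some color $c$ whose right index minus left index is $3c\pm2^{t-1}$. So the isomorphism maps those of one network onto those of the other. If $2^t$ divides $z$, this forces the two twists of level $t$ to be equal, and forces bit $t$ of $z$ to be 0. By induction on $t$, all the twists are equal. ∎

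### A.2 The adversary

Fix a synchronous protocol for either problem. We can run it on networks that are not complete, by letting agents stay silent on any history for which the protocol is undefined.

For $t=3,\dots,h$, we construct a network $N_t$, with twists of levels $3,\dots,t-1$, and a time $T_t$. The run on $N_t$ will have the following properties.

(i) In each round up to $T_t$, what an agent sends on a given port depends only on its side and its index modulo $2^{t-1}$.

(ii) At least $(t-3)dM/4$ messages are sent by round $T_t$.

We start with the untwisted network $N_3$ and $T_3=0$. Suppose that we have $N_t$ and $T_t$, with $t<h$. Adding $2^t$ to all indices is an automorphism of $N_t$. So we also have the following.

(iii) Throughout the run on $N_t$, an agent's history depends only on its side and its index modulo $2^t$.

For an available twist $\theta$ of level $t$, let $r(\theta)$ be the first round after $T_t$ in which a message is sent on the bundle of $\theta$ in the run on $N_t$. If there is no such round, let $r(\theta)=\infty$.

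**Lemma A.2:** *Let $N'$ be obtained from $N_t$ by applying $\theta$, and then possibly available twists of higher levels. For every $r<r(\theta)$, each agent has the same history through round $r$ in the runs on $N_t$ and $N'$.*

**Proof:** We use induction on $r$. The initial states are the same. If the histories agree through round $r-1$, then each agent sends the same messages on the same ports in round $r$ of both runs.

Consider a port of some agent. In the two networks, it is joined to equally numbered ports of agents $u$ and $u'$. These agents are on the same side, and their indices are congruent modulo $2^{t-1}$. We must show that $u$ and $u'$ send the same thing on these ports in round $r$ of the run on $N_t$.

If $r\le T_t$, this follows from (i). If $r>T_t$ and the port belongs to the bundle of $\theta$, then so do the ports of $u$ and $u'$, and both are silent because $r<r(\theta)$. Any other port can be affected only by twists of level greater than $t$. In that case the indices of $u$ and $u'$ are congruent modulo $2^t$, and (iii) applies. ∎

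We claim that $r(\theta)=\infty$ for at most one available twist. If $r(\theta)=\infty$, apply $\theta$ and extend the result to a complete network. By Lemma A.2, all histories in that network are forever the same as in $N_t$. By (iii), the number of leaders is then a multiple of $M/2^t\ge2$, so for leader election there is no such twist at all. For network determination, two such twists would give two complete networks with the same outputs, contradicting Lemma A.1.

So at least $d\,2^{t-2}$ available twists have finite $r(\theta)$. Choose one of them for which $r(\theta)$ is largest. Let $N_{t+1}$ be the result of applying it, and let $T_{t+1}=r(\theta)$.

By Lemma A.2, the histories in $N_t$ and $N_{t+1}$ agree through round $T_{t+1}-1$. So the messages *sent* agree through round $T_{t+1}$. Property (i) for $t+1$ now follows from (iii).

In rounds $T_t+1,\dots,T_{t+1}$ of the run on $N_t$, messages are sent on at least $d\,2^{t-2}$ disjoint bundles. Each bundle is invariant under adding $2^t$ to the indices. By (iii), each of these bundles therefore carries at least $M/2^t$ messages. This gives $dM/4$ further messages, and proves (ii) for $t+1$.

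The network $N_h$ is complete, and the protocol sends at least $(h-3)dM/4=\Omega(m\log n)$ messages on it. An asynchronous protocol run in lock step is a synchronous protocol, so the bound applies to it too. ∎

## B Proof of Theorem 5.2

The upper bound is Theorem 4.3, with $U=n$ and $q=n/s$.

The quotient of an asymmetric network is the network itself, so Theorem 5.1 gives the lower bound $\Omega(m\log n)$. It remains to prove the bound $\Omega(\min\{ms,n^2\})$. We do this by applying the ring argument of Attiya, Snir, and Warmuth [1988] separately to each edge of a small network.

Let $q$ be the least power of 2 that is at least $\max\{4,n/s,m/n\}$, and let $\ell=n/q$. Then $\ell$ is a power of 2, $\ell\le s$, and $m\ell=\Omega(\min\{ms,n^2\})$. If $\ell<4$, the bound follows from Theorem 5.1. So assume that $\ell\ge4$.

Let $e=\min\{\lfloor m/(2\ell)\rfloor,\ q(q-1)/2\}$. Since $m\ge3n$ and $q\ge4$, we have $e\ge q$. Since $q\ge m/n$, we have $e\ell=\Omega(m)$. Let $B$ be a bidirectional network with $q$ agents and $e$ edges that contains a Hamiltonian cycle. Give one agent input 1, and the others input 0.

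For each edge $g=\{a,b\}$ of $B$, define a network $N_g$ as follows. Take $\ell$ copies of $B-g$, indexed by $\mathbb Z_\ell$. Join $a$ in copy $z$ to $b$ in copy $z+1$, using the port numbers of $g$. Since $B-g$ is connected, so is $N_g$. It has $n$ agents and $2e\ell\le m$ links. Only $\ell$ agents have input 1, so its symmetricity is at most $\ell$.

Let $N_g'$ be the result of changing the input 1 in copy $\ell/2$ to 2. This network is asymmetric. Both $N_g$ and $N'_g$ are in $\mathcal N(n,m,s)$, and they have different quotients.

Fix a protocol that computes the quotient. Run it in lock step, with each agent processing the messages of a round in port order. For every $g$, each agent of $N_g$ has the same history as the corresponding agent in the lock-step run on $B$.

We claim that, in the run on $B$, each edge $g$ carries messages in at least $\ell/2$ different rounds. Suppose not. In the run on $N_g$, consider the event in which some agent of copy 0 outputs, together with all the events that causally precede it. A causal chain from copy $\ell/2$ to copy 0 must cross copies of $g$ at least $\ell/2$ times, in different rounds. So none of these events takes place in copy $\ell/2$.

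These events, in their original order, thus form the beginning of an asynchronous run on $N_g'$ in which copy $\ell/2$ is slow. In that run, an agent outputs the quotient of $N_g$, which is wrong. This proves the claim.

It follows that each of the $e\ell$ edges of $N_g$ carries at least $\ell/2$ messages in the lock-step run. The total is $\Omega(m\ell)=\Omega(\min\{ms,n^2\})$. ∎
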